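\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem*{hyp}{Hypothesis H}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}

\title{\Large\bf A short proof of concentration for the number of solutions of
random planted satisfiability formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Abbe and Edwards:
if $Z$ counts the solutions of a random planted $k$-SAT formula on $n$ variables,
with $k\ge2$ and the clause density fixed, then $\frac1n\log Z$ converges in
probability to a constant. We show that in a Poisson version of the model the
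moments $\E Z^s$, $0<s\le1$, are submultiplicative in $n$. This one inequality
yields both the limit and the concentration. No sharp threshold theorem is used,
and the countable set of exceptional densities in the original statement
disappears. The same proof covers NAESAT, XORSAT with $k$ even, and Goldreich's
one-way function candidate for predicates satisfying the convexity hypothesis of
Abbe and Montanari. A separate half-page argument covers XORSAT with $k$ odd.
\end{abstract}

\section{Introduction}

This paper is about the number of solutions $Z$ of a random constraint
satisfaction problem (CSP) with a planted solution, and about how little is
needed to prove that $\frac1n\log Z$ has a deterministic limit.

Limit theorems for random CSPs are usually proved in two parts. One shows
concentration around a value that may depend on $n$, and the other shows that
this value converges. For unplanted $k$-SAT, the classical tool for the first
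part is Friedgut's sharp threshold theorem \cite{Fr}. The tool for the second is
the interpolation method of Guerra and Toninelli \cite{GT}, adapted to sparse
models in \cite{FL,PT,BGT}. Abbe and Montanari \cite{AM1} combined the two to
count the solutions of unplanted formulas. The recent proofs of the
satisfiability conjecture by Carenini and by OpenAI no longer need Friedgut's
theorem, but they still pair a concentration estimate with a comparison between
sizes; see Gamarnik's account \cite{Ga}.

For planted CSPs, Abbe and Montanari \cite{AM2} proved by interpolation that
$\E\log Z$ is subadditive under a convexity hypothesis, which they verified for
SAT, NAESAT, and XORSAT with $k$ even. They obtained concentration for the
conditional expectation of $\frac1n\log Z$ given the underlying hypergraph. The
obstacle to treating $\log Z$ itself is that a single clause may remove nearly
all solutions. Abbe and Edwards \cite{AE} overcame this and proved that, for all
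clause densities $\alpha$ outside a countable set,
\[
\tfrac1n\log Z\to\phi(\alpha)\quad\text{in probability.}
\]
Theirs is the only earlier proof we know. It derives a sharp threshold in
$\alpha$ from Bourgain's theorem \cite[Appendix]{Fr} and the supersaturation
theorem of Erd\H{o}s and Simonovits \cite{ES}. It then uses the theorem of
\cite{AM2} to show that this threshold converges, and finally converts the
threshold in $\alpha$ into one in $\phi$.

We show that the interpolation alone is enough, if it is applied to $Z^s$ instead
of $\log Z$. Writing $Z_n$ for the number of solutions in a Poisson version of
planted $k$-SAT, it gives
\[
\E Z_{n_1+n_2}^s\le \E Z_{n_1}^s\,\E Z_{n_2}^s\qquad(0<s\le1).
\]
Put $\phi=\inf_m\frac1m\E\log Z_m$. Markov's inequality with a small $s$ shows
that $\frac1n\log Z_n$ is rarely much above $\phi$. Its mean is at least $\phi$
by definition, so it is rarely much below $\phi$ either. Apart from a routine
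change of model, this is the whole proof. It uses no result of \cite{AE} or
\cite{AM2}. Since $\alpha$ stays fixed throughout, it works at every density,
which answers the question in \cite{AE} of whether the exceptional set is needed.

The ingredients are familiar. The expansion in replicas and the convexity
hypothesis are those of \cite{AM2}, the closest earlier argument. Replacing
clauses one at a time is the method of Bayati, Gamarnik and Tetali \cite{BGT},
who applied it to the probability of satisfiability, among other quantities.
Real moments of the partition function have been interpolated for the
Sherrington--Kirkpatrick model \cite{Ta,BGM}. It is well known that planting
biases a formula by its number of solutions \cite{AC}, and the passage from an
upper tail bound and a mean to convergence is in the spirit of the theory of
subadditive processes \cite{Ha}. What we add is the observation that the planted
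moments satisfy the inequality above, and that it makes a separate concentration
argument unnecessary.

Abbe and Edwards also count the pre-images of Goldreich's one-way function
candidate \cite{Go}, for predicates that satisfy the convexity hypothesis and an
antisymmetry condition. Our proof applies there without change and needs only the
convexity.

\section{Models}

Throughout, $k\ge2$ and $\alpha\ge0$ are fixed, and logarithms are in base $2$.

\subsection{Planted satisfiability problems}

A model is given by a set $\X$ of predicates $\chi:\{0,1\}^k\to\{0,1\}$ such that
every $z\in\{0,1\}^k$ is rejected by the same fraction $\rho$ of the predicates.
The three satisfiability models are:
\begin{itemize}
\item $k$-SAT, with the predicates $z\ne x$ for $x\in\{0,1\}^k$, and
$\rho=2^{-k}$;
\item $k$-NAESAT, with the predicates $z\notin\{x,\overline x\}$, where
$\overline x$ is the complement of $x\in\{0,1\}^k$, and $\rho=2^{1-k}$;
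\item $k$-XORSAT, with the predicates $z_1\oplus\dots\oplus z_k=b$ for
$b\in\{0,1\}$, and $\rho=\frac12$.
\end{itemize}
A \emph{clause} is a pair $(e,\chi)\in[n]^k\times\X$. An assignment
$y\in\{0,1\}^n$ satisfies it if $\chi(y_{e_1},\dots,y_{e_k})=1$. A \emph{formula}
$F$ is a finite multiset of clauses, $Z(F)$ is the number of assignments
satisfying all of them, and $F+c$ is $F$ with the clause $c$ added.

Let $C_k(n)$ be the set of clauses on $k$ distinct variables, where we identify
the $k!$ ways of writing a clause by reordering its variables. Put $N=|C_k(n)|$
and $p=\alpha n/N$, so that $p=O(1/n)$. The planted formula $F(n,\alpha)$ of
\cite{AE} is defined for large $n$ by choosing $v^0\in\{0,1\}^n$ uniformly and
keeping, independently with probability $p$, each of the $(1-\rho)N$ members of
$C_k(n)$ that $v^0$ satisfies.

\subsection{Goldreich's one-way function candidate}

Given a predicate $\chi$ and a list of ordered $k$-tuples, Goldreich's function
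maps $y\in\{0,1\}^n$ to the list of values of $\chi$ on these tuples. The
pre-images of the image of $v^0$ are the solutions of a planted formula with
$\X=\{\chi,1-\chi\}$ and $\rho=\frac12$. We define $F(n,\alpha)$ as above, except
that reorderings are not identified in $C_k(n)$. (For this model, our density
$\alpha$ is the density $\alpha/2$ of \cite{AE}.)

\subsection{The Poisson version}

A \emph{random clause on} $S\subseteq[n]$ is a uniform element of $S^k\times\X$,
so its variables are independent and may repeat. For $n\ge1$, let $G_n$ consist
of a Poisson$(\alpha n)$ number of independent random clauses on $[n]$. The
planted formula $F_n$ is obtained by choosing an independent uniform
$v^0\in\{0,1\}^n$ and deleting from $G_n$ the clauses that $v^0$ violates.

The multiplicities of the clauses in $G_n$ are independent. Hence deleting the
clauses violated by a given assignment has the same effect on the law as
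conditioning on their absence, an event of probability $\exp(-\rho\alpha n)$.
Averaging over the assignment gives $\pp[F_n=F]=\kappa^{-n}Z(F)\,\pp[G_n=F]$,
where $\kappa=2\exp(-\rho\alpha)$. In particular, for $s>0$,
\begin{equation}\label{eq:bias}
\E Z(F_n)^s=\kappa^{-n}\,\E Z(G_n)^{1+s}.
\end{equation}

\section{Overview of results}

As in \cite{AE}, let $Q_n(\alpha,\phi)=\pp[Z(F(n,\alpha))<2^{n\phi}]$. In each
model, define
\[
\phi(\alpha)=\inf_{m\ge1}\tfrac1m\,\E\log Z(F_m)\in[0,1].
\]

\subsection{Concentration for planted satisfiability problems}

The main result is Theorem 1 of \cite{AE}, with no exceptional densities.

\begin{theorem}\label{thm:main}
For planted $k$-SAT, $k$-NAESAT and $k$-XORSAT, and for all $k\ge2$,
$\alpha\ge0$ and $\eps>0$,
\[
\lim_{n\to\infty}Q_n(\alpha,\phi(\alpha)-\eps)=0
\qquad\text{and}\qquad
\lim_{n\to\infty}Q_n(\alpha,\phi(\alpha)+\eps)=1.
\]
\end{theorem}

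Equivalently, $\frac1n\log Z(F(n,\alpha))\to\phi(\alpha)$ in probability. This
variable is bounded, so its mean has the same limit. The convergence of the mean,
which is an input in \cite{AE}, is thus a consequence here. The key step is the
following inequality.

\begin{lemma}\label{lem:sub}
Suppose that the model satisfies Hypothesis H below, as $k$-SAT and $k$-NAESAT do
for all $k$, and $k$-XORSAT does for even $k$. Then for all $n_1,n_2\ge1$ and
$0<s\le1$,
\[
\E Z(F_{n_1+n_2})^s\le\E Z(F_{n_1})^s\;\E Z(F_{n_2})^s.
\]
\end{lemma}

\subsection{Concentration for Goldreich's one-way function candidate}

The next result is Theorem 6 of \cite{AE}, with no exceptional densities and no
antisymmetry assumption.

\begin{theorem}\label{thm:gold}
Fix $k\ge2$ and a predicate $\chi$ such that $\{\chi,1-\chi\}$ satisfies
Hypothesis~H. Then in Goldreich's model
$\frac1n\log Z(F(n,\alpha))\to\phi(\alpha)$ in probability, for every
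$\alpha\ge0$.
\end{theorem}

The hypothesis comes from \cite{AM2}. For $\X=\{\chi,1-\chi\}$, the function
defined next is the one in \cite[Definition 1]{AE}.

\begin{dfn}
Let $\nu$ be a probability measure on $\{0,1\}^\ell$. Draw an $\ell\times k$
matrix whose columns are independent with law $\nu$. Then $\Gamma_\ell(\nu)$ is
the probability that an independent uniform predicate from $\X$ rejects all
$\ell$ rows. In particular $\Gamma_1\equiv\rho$.
\end{dfn}

\begin{hyp}
The function $\Gamma_\ell$ is convex for every $\ell\ge2$.
\end{hyp}

In $k$-SAT, the predicate $z\ne x$ rejects all rows exactly when, for each $i$,
column $i$ is constant and equal to $x_i$. In $k$-NAESAT, all rows are rejected
exactly when there is a $\tau\in\{0,1\}^\ell$, necessarily unique, such that
column $i$ is $\tau$ if $x_i=0$ and $\overline\tau$ if $x_i=1$. In $k$-XORSAT, a
row $z$ is rejected with indicator $\frac12(1-(-1)^{b+z_1+\dots+z_k})$; we
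multiply over the rows and expand. Averaging over $x$ or $b$, we find that
$\Gamma_\ell(\nu)$ equals, respectively,
\[
\Big(\frac{\nu(0^\ell)+\nu(1^\ell)}2\Big)^k,\quad
\sum_\tau\Big(\frac{\nu(\tau)+\nu(\overline\tau)}2\Big)^k,\quad
\frac1{2^{\ell}}\sum_{\substack{J\subseteq[\ell]\\|J|\text{ even}}}
\Big(\sum_\tau(-1)^{\sum_{j\in J}\tau_j}\nu(\tau)\Big)^k.
\]
The first two are convex for all $k$, and the third is convex for even $k$.

\section{The proofs}

\subsection{Submultiplicative moments and concentration}

We begin with a general fact about sequences of random variables.

\begin{lemma}\label{lem:conc}
Let $Z_1,Z_2,\dots$ be random variables with $1\le Z_n\le2^n$. Suppose that
$\E Z_{n_1+n_2}^s\le\E Z_{n_1}^s\,\E Z_{n_2}^s$ for all $n_1,n_2\ge1$ and
$0<s\le1$. Then $L_n=\frac1n\log Z_n$ converges in probability to
$\phi=\inf_m\E L_m$.
\end{lemma}

\begin{proof}
Given $\eps>0$, fix $m$ with $\E\log Z_m<m(\phi+\eps)$. Since
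$\frac1s\log\E Z_m^s\to\E\log Z_m$ as $s\downarrow0$, we can fix $s\in(0,1]$ with
$\E Z_m^s\le2^{sm(\phi+\eps)}$. Writing $n=qm+r$ with $0\le r<m$, we get
\[
\E Z_n^s\le(\E Z_m^s)^q\,2^{sr}\le2^{sn(\phi+\eps)+sm}.
\]
By Markov's inequality,
\begin{equation}\label{eq:tail}
\pp[L_n\ge\phi+2\eps]\le2^{sm-s\eps n}\to0.
\end{equation}
As $\eps$ is arbitrary and $L_n\le1$, it follows that $\E(L_n-\phi)_+\to0$. But
$\E L_n\ge\phi$, so
\[
\E|L_n-\phi|=2\,\E(L_n-\phi)_+-\E(L_n-\phi)\le2\,\E(L_n-\phi)_+\to0.\qedhere
\]
\end{proof}

\subsection{The moment inequality for planted CSPs}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Let $n=n_1+n_2$, and partition $[n]$ into sets $V_1,V_2$ of sizes $n_1,n_2$. Let
$c$ be a random clause on $[n]$. Let $c'$ be a \emph{split clause}: choose
$j\in\{1,2\}$ with probability $n_j/n$, and draw a random clause on $V_j$. We
claim that for every fixed formula $G$,
\begin{equation}\label{eq:swap}
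\E Z(G+c)^{1+s}\le\E Z(G+c')^{1+s}.
\end{equation}

We may assume $Z(G)>0$. Then $Z(G+c)=Z(G)(1-u(c))$, where $u(c)$ is the fraction
of the solutions of $G$ that violate $c$. For $0\le u\le1$ we have the binomial
series
\[
(1-u)^{1+s}=1-(1+s)u+\sum_{\ell\ge2}a_\ell u^\ell,
\qquad
a_\ell=\frac{(1+s)s}{\ell!}\prod_{i=1}^{\ell-2}(i-s)\ge0.
\]
So it suffices to show that $\E u(c)^\ell\le\E u(c')^\ell$ for all $\ell\ge1$,
with equality for $\ell=1$. Write $\ell$ independent uniform solutions of $G$ as
the rows of an $\ell\times n$ matrix. Let $\nu_j$ be the empirical distribution
of the columns indexed by $V_j$. For a given clause $c$, the probability that all
the rows violate it is $u(c)^\ell$. Averaging over the clause first, we obtain
\[
\E u(c)^\ell=\E\,\Gamma_\ell\Big(\frac{n_1}n\nu_1+\frac{n_2}n\nu_2\Big),
\qquad
\E u(c')^\ell=\E\Big[\frac{n_1}n\Gamma_\ell(\nu_1)
+\frac{n_2}n\Gamma_\ell(\nu_2)\Big].
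\]
Both equal $\rho$ when $\ell=1$, and for $\ell\ge2$ the first is at most the
second by convexity. This proves \eqref{eq:swap}.

Now replace the clauses of $G_n$, one at a time, by independent split clauses.
Conditioning on the number of clauses and on all clauses but the one being
replaced, we see from \eqref{eq:swap} that no step decreases $\E Z^{1+s}$. By
Poisson splitting, the final formula consists of independent copies of $G_{n_1}$
and $G_{n_2}$ on $V_1$ and $V_2$, and their numbers of solutions multiply. Hence
\[
\E Z(G_n)^{1+s}\le\E Z(G_{n_1})^{1+s}\;\E Z(G_{n_2})^{1+s}.
\]
Divide by $\kappa^n=\kappa^{n_1}\kappa^{n_2}$ and apply \eqref{eq:bias}.
\end{proof}

\subsection{From the Poisson model to the binomial model}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:gold}]
Fix $\eps>0$, and call a formula $F$ on $n$ variables \emph{atypical} if
$|\frac1n\log Z(F)-\phi(\alpha)|\ge\eps$. Under Hypothesis H, Lemmas
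\ref{lem:sub} and \ref{lem:conc} give $\pp[F_n\text{ atypical}]\to0$. For the
remaining case, XORSAT with $k$ odd, the same is proved in
Appendix~\ref{sec:xor}.

Condition on $v^0$, and let $F\subseteq C_k(n)$ be a set of at most $(\alpha+1)n$
clauses, all satisfied by $v^0$. Let $\theta=1-O(1/n)$ be the probability that a
random clause on $[n]$ has distinct variables. Each clause of $F$ occurs in $F_n$
a Poisson$(\theta p)$ number of times, and $F_n$ has $(1-\rho)Np$ clauses on
average. Therefore
\begin{align*}
\pp[F_n=F\mid v^0]&=(\theta p)^{|F|}\exp(-(1-\rho)Np),\\
\pp[F(n,\alpha)=F\mid v^0]&=p^{|F|}(1-p)^{(1-\rho)N-|F|}
\le\big(\theta(1-p)\big)^{-|F|}\,\pp[F_n=F\mid v^0].
\end{align*}
Since $\theta(1-p)=1-O(1/n)$, the factor $(\theta(1-p))^{-|F|}$ is at most a
constant $C=C(k,\alpha)$ for large $n$. By Chebyshev's inequality, $F(n,\alpha)$
has more than $(\alpha+1)n$ clauses with probability at most $\alpha/n$. Summing
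over atypical $F$ and averaging over $v^0$ gives
\[
\pp[F(n,\alpha)\text{ atypical}]\le C\,\pp[F_n\text{ atypical}]+\alpha/n\to0.
\qedhere
\]
\end{proof}

\section{Open problems}

Two questions raised in \cite{AE} are not settled here. The first is whether
Hypothesis~H is needed for Goldreich's function. Our proof uses it only to obtain
\eqref{eq:swap}. The second concerns rates of convergence. Under Hypothesis H,
\eqref{eq:tail} gives exponential decay for the upper tail in the Poisson model.
The argument gives no rate for the lower tail, and does not say how fast
$\frac1n\E\log Z(F_n)$ approaches its infimum.

\appendix

\section{XORSAT with clauses of odd length}\label{sec:xor}

We show that $\frac1n\log Z(F_n)\to\phi(\alpha)$ in probability for $k$-XORSAT.
The argument works for every $k\ge2$, but is needed only for odd $k$, a case that
the convergence theorem of \cite{AM2} does not cover. The question concerns the
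rank of a sparse matrix, for which explicit formulas are known
\cite{ACGM,CEGHR}. We do not use them. We borrow from those papers only the
device of pinning a few random variables, which goes back to \cite{Mo}.

\paragraph{Concentration.}
Write $d(M)$ for the dimension of the kernel of a matrix $M$ over $\mathbb F_2$,
and use $+$ for appending rows. The solutions of $F_n$ form a translate of the
kernel of its coefficient matrix $M_n$, so $\log Z(F_n)=d(M_n)$. This matrix has
$R\sim\text{Poisson}(\alpha n/2)$ independent rows, each a sum of $k$ independent
uniform unit vectors. Adding or changing a row changes $d$ by at most $1$. Given
$R$, the martingale that exposes the rows thus has increments bounded by $1$, so
the conditional variance of $d(M_n)$ is at most $R$. The conditional mean is a
$1$-Lipschitz function of $R$. Hence
$\operatorname{Var}d(M_n)\le\E R+\operatorname{Var}R=\alpha n$. With
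$d_n=\E d(M_n)$, it remains to prove that $d_n/n\to\inf_m d_m/m$.

\paragraph{Convergence of the mean.}
Fix integers $m,K\ge1$. Partition $[n]$ into $\lfloor n/m\rfloor$ blocks of size
$m$ and at most one smaller block. Let $c$ be a random row as above. Let $c'$ be
a random row drawn within a block $B$, chosen with probability $|B|/n$.

For a matrix $M$ with row space $W$, let $f(M)$ be the fraction of the $n$ unit
vectors that lie in $W$. Let $g(M)$ be the largest fraction that lie in a single
coset other than $W$ (zero if there is no such coset). By Jensen's inequality
over the blocks, all $k$ summands of $c'$ lie in $W$ with probability at least
$f(M)^k$, so $\pp[c'\in W]\ge f(M)^k$. If $c\in W$, then either all its summands
lie in $W$, or some summand lies in a coset other than $W$ that is determined by
the remaining summands. So $\pp[c\in W]\le f(M)^k+k\,g(M)$. A new row lowers $d$
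by $1$ exactly when it is not in $W$, and therefore
\begin{equation}\label{eq:xor}
\E d(M+c)\le\E d(M+c')+k\,g(M).
\end{equation}

Let $P_t$ consist of $t$ independent uniform unit rows. Appending one such row to
a matrix never decreases $f$, and raises it by at least $g^2$ in expectation:
with probability $g$ the row falls in a given coset attaining $g$, and that whole
coset joins the row space. As $0\le f\le1$, we get
$\sum_{t<K}\E g(M+P_t)^2\le1$. Let $P=P_T$, with $T$ independent and uniform on
$\{0,\dots,K-1\}$. By Cauchy--Schwarz, $\E g(M+P)\le K^{-1/2}$ for every fixed
$M$.

Append an independent $P$ to $M_n$, which lowers $d$ by at most $K$. Then replace
the rows of $M_n$, one at a time, by independent copies of $c'$. By
\eqref{eq:xor}, each replacement lowers $\E d$ by at most $kK^{-1/2}$. Finally
remove $P$, which cannot lower $d$. What remains is an independent copy of
$M_{|B|}$ on each block $B$, so
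\[
d_n\le\lfloor n/m\rfloor\,d_m+m+K+\tfrac12\alpha nkK^{-1/2}.
\]
Divide by $n$, and let first $n$ and then $K$ tend to infinity. This gives
$\limsup_n d_n/n\le d_m/m$ for every $m$, and hence
$d_n/n\to\inf_m d_m/m=\phi(\alpha)$. \qed

\end{document}
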